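# Policy Iteration for Hamilton–Jacobi–Bellman Equations with a Generic Periodic Potential: An Iteration Bound Uniform in the Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Howard's policy iteration (PI) for a centered difference scheme with artificial viscosity when the discount $\lambda$ is small or zero. The control problem is posed on the $d$-dimensional torus, with dynamics $\dot x=a$, a box of controls, and running cost $q(x)+|a|^2/2$. We assume that the stencil is strictly monotone and that $q$ is a smooth Morse function with distinct critical values. For small mesh size $h$ and any fixed $k$, we prove that PI reaches accuracy $h^k$ in $O(h^{-1}\log(1/h))$ steps. The bound is uniform in $\lambda\in[0,1]$ and in the initial policy. Accuracy is measured both for the normalized value $\lambda V$ and for the value modulo constants. For this class, the result removes the factor $1/\lambda$ from the bound of Cho and Kim and covers the ergodic equation, for which the resolvent contraction is unavailable. A one-dimensional example requires at least $c/(h\log(1/h))$ steps for all small $\lambda\ge0$, so the power of $h$ is optimal.

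## 1. Introduction

Policy iteration solves a Bellman equation by alternating a linear solve with a pointwise minimization. Howard [12] formulated it for both discounted and average costs; see also [13]. Its quantitative theory rests largely on the discount. With a fixed discount factor it is strongly polynomial [10, 16]. With average costs it can take exponentially many steps [8], even for deterministic decision processes [17].

For deterministic control in continuous time, Tang, Tran and Zhang [15] made PI well posed on a finite horizon by means of centered differences and artificial viscosity. Cho and Kim [6] treated the stationary equation with discount $\lambda>0$. They proved that the error contracts by the factor
$$
\Big(1+\frac{\lambda h}{2dN}\Big)^{-1},
$$
where $Nh$ is the viscosity. The resulting iteration count is of order $\lambda^{-1}h^{-1}\log(1/h)$. It diverges as $\lambda\downarrow0$, and they leave the undiscounted case open. On the torus, that case is the ergodic, or cell, problem of homogenization and weak KAM theory.

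Other available results do not close this gap. Convergence theorems for ergodic diffusions [3] concern a fixed viscosity. The estimates of [9] are for finite horizons, and [5] develops a Newton method for cell problems as a computational tool. The bound of Akian and Gaubert [1] for mean-payoff problems depends on the largest mean return time to a distinguished state, taken over all policies. For the present scheme that time is exponential in $1/h$. We know of no earlier bound polynomial in $1/h$ for this iteration at $\lambda=0$.

The difficulty is that, without discount, only one number is guaranteed to decrease, namely the average cost. It can nearly stop decreasing when the policy is trapped at a local minimum of the potential. Meanwhile the relative values need not be monotone and can be exponentially large in $1/h$.

We consider $\dot x=a$ with cost $q(x)+|a|^2/2$, a strictly monotone stencil, and a smooth periodic Morse potential with distinct critical values. In this setting we prove three results.

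1. From every initial policy, PI reaches any fixed polynomial accuracy in $O(h^{-1}\log(1/h))$ steps, uniformly in $\lambda\in(0,1]$ (Theorem 3.1).
2. The same count holds for Howard's average-cost algorithm (Corollary 3.2).
3. The count cannot be improved in general by more than a factor $\log^2(1/h)$, even at $\lambda=0$ (Proposition 5.6).

The algorithm is not modified, and the upper bounds hold in every dimension.

The proof replaces contraction by a descent estimate. We maximize an auxiliary function built from two consecutive iterates and a convex function of their difference quotients. This shows that the average cost moves at a definite rate unless it is extremely close to the level of a local minimum. At such a level, the same auxiliary function shows that the relative values are almost monotone. Barriers then show that PI leaves each nonglobal minimum within $O(1/h)$ steps.

The auxiliary function is of Bernstein type, and the inequality for difference quotients is a pointwise discrete relative of the estimates of Evans and Gomes [7]. The expansion at a local minimum is the usual semiclassical one [11]. Growth of the iteration count under mesh refinement is a familiar phenomenon [2, 4, 14].

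Section 2 fixes the setting, and Section 3 states the main result. Section 4 proves the structural estimates. Section 5 proves convergence and the lower bound.

## 2. Problem setup

### 2.1. The control problem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $A=[-M,M]^d$ with $M>0$. The dynamics and running cost are
$$
\dot x=a\in A,\qquad L(x,a)=q(x)+\tfrac12|a|^2 .
$$
The discounted value function solves $\lambda V+H(DV)=q$, where
$$
H(p)=\max_{a\in A}\{-a\cdot p-\tfrac12|a|^2\}.
$$
The maximizer is the projection $\Pi_A(-p)$. Note that $H\ge0$ and $H(p)\ge M|p|-M^2/2$.

**Assumption 2.1.**

- **(A1) Generic potential.** The function $q\in C^\infty(\mathbb T^d)$ has only nondegenerate critical points, and different critical points have different values.
- **(A2) Strict monotonicity.** The viscosity coefficient $N$ satisfies $\kappa:=N-M/2>0$.

Potentials satisfying (A1) form an open dense subset of $C^\infty(\mathbb T^d)$. They may have any finite number of local minima. We write $z_*$ for the global minimum point.

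### 2.2. Notation and discrete operators

Let $1/h\in\mathbb N$ and $G=h\mathbb Z^d/\mathbb Z^d$. The letters $e,e'$ range over $\{\pm e_1,\dots,\pm e_d\}$, and
$$
D_eu(x)=\frac{u(x+he)-u(x)}h .
$$
Let $\nabla_h$ and $\Delta_h$ be the centered gradient and Laplacian. For $b\in A$, set
$$
\mathcal A^bu=b\cdot\nabla_hu+Nh\Delta_hu=\sum_e\big(N+\tfrac12b\cdot e\big)D_eu,
\qquad \mathcal G^b=\mathcal A^b-\lambda .
$$
The weights are at least $\kappa$ and sum to $2dN$. The same notation is used when $b:G\to A$ is a policy. With $\theta=(\lambda+2dN/h)^{-1}$, the operator $I+\theta\mathcal G^b$ preserves order.

We write $\operatorname{osc}u=\max u-\min u$. Positive and negative parts of vectors are taken componentwise. Constants $C,c>0$ never depend on $\lambda$, $h$, the iteration index or the initial policy. Constants $C_0,c_0>0$ depend only on $d,M,N,q$. Both kinds may change from line to line.

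## 3. The scheme and the main result

For periodic data, the scheme of [6] restricts to the grid equation
$$
\lambda V^h+H(\nabla_hV^h)-Nh\Delta_hV^h=q\quad\text{on }G. \tag{3.1}
$$
Starting from any $\alpha_0:G\to A$, policy iteration is
$$
\mathcal G^{\alpha_n}V_n+L(\cdot,\alpha_n)=0,\qquad \alpha_{n+1}=\Pi_A(-\nabla_hV_n). \tag{3.2}
$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $k\ge1$ be an integer. There are $C,h_0>0$, depending only on $k,d,M,N,q$, such that*
$$
\lambda\|V_n-V^h\|_\infty+\operatorname{osc}(V_n-V^h)\le h^k
\qquad\text{for all }n\ge \frac Ch\log\frac1h,
$$
*for every $h\le h_0$, every $\lambda\in(0,1]$ and every initial policy.*

The undiscounted scheme is
$$
\rho^h+H(\nabla_hu^h)-Nh\Delta_hu^h=q,\qquad u^h(0)=0. \tag{3.3}
$$
Howard's algorithm for it solves $\hat\rho_n-\mathcal A^{\alpha_n}u_n=L(\cdot,\alpha_n)$ with $u_n(0)=0$, and sets $\alpha_{n+1}=\Pi_A(-\nabla_hu_n)$.

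**Corollary 3.2.** *Under the same assumptions, (3.3) has a unique solution. For $h\le h_0$ and every initial policy,*
$$
|\hat\rho_n-\rho^h|+\|u_n-u^h\|_\infty\le h^k\qquad\text{for all }n\ge Ch^{-1}\log(1/h).
$$

*Proof.* All stencil weights are positive, so the map $(\rho,u)\mapsto\rho+\lambda u-\mathcal A^\alpha u$ is invertible on $\{u(0)=0\}$ for each $\lambda\ge0$ and each policy $\alpha$. By induction, $(\lambda V_n(0),V_n-V_n(0))\to(\hat\rho_n,u_n)$ as $\lambda\downarrow0$. By (3.5) below, the normalized solutions of (3.1) converge along a subsequence to a solution of (3.3). Now pass to the limit in Theorem 3.1.

For uniqueness, take two solutions $(\rho,u)$ and $(\rho',u')$ with $\rho\le\rho'$, and let $\alpha$ be greedy for $u$. Then $\mathcal A^\alpha(u-u')\le\rho-\rho'\le0$, so $u-u'$ is constant and $\rho=\rho'$. ∎

We use the following facts from [6], whose proofs need only nonnegative stencil weights:
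$$
V^h\le V_{n+1}\le V_n,\qquad |\lambda V_n|\le C,\qquad
\|V_n-V^h\|_\infty\le\frac C\lambda\Big(1+\frac{\lambda h}{2dN}\Big)^{-n}. \tag{3.4}
$$
They prove Theorem 3.1 for $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$. **From now on, $\lambda\le1/2$ and $h$ are both sufficiently small, with no relation between them.**

We also need the crude bound
$$
\operatorname{osc}V_n\le e^{C/h}. \tag{3.5}
$$
Indeed, $W=V_n-\min V_n$ satisfies $\mathcal A^{\alpha_n}W\le C$, so $W(x+he)\le C(W(x)+h)$. Iterate this along a path of at most $d/h$ steps from a minimum point.

The solution $V^h$ is itself a constant PI sequence, so every statement about the iterates applies to it.

## 4. Structural properties of the greedy policy

Fix $n$ and write $V=V_n$, $a=\alpha_{n+1}$, $\mathcal G=\mathcal G^a$ and $w=V_n-V_{n+1}$. The Bellman residual is
$$
r=\max_{b\in A}\{-\mathcal G^bV-L(\cdot,b)\}=\lambda V-q+H(\nabla_hV)-N\sum_eD_eV. \tag{4.1}
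$$
The maximum is attained at $b=a$, while $b=\alpha_n$ gives zero. Hence $r\ge0$ and $\mathcal Gw=-r$.

For a function $\psi$, put
$$
Q[\psi]=q-\lambda\psi-\tfrac12|\nabla_h\psi|^2+Nh\Delta_h\psi .
$$
Completing the square gives
$$
\mathcal G^b(\psi-V)\le r+\tfrac12|b+\nabla_h\psi|^2+Q[\psi],\qquad\text{with equality for }b=a. \tag{4.2}
$$

### 4.1. An inequality for difference quotients

Let $\varphi$ be bounded in $C^4(\mathbb T^d)$ uniformly in $h$ and $\lambda$. Define
$$
u=V-\varphi,\quad p=(D_eu)_e,\quad g=\nabla_hu,\quad \nu=|p^+|,\quad
\sigma(x)=\max_{e'}|p^+(x+he')-p^+(x)|.
$$
Since $p_e^-(x)=p_{-e}^+(x+he)$, we have $|p_e+p_{-e}|\le2\sigma$. Also $p_e-p_{-e}=2e\cdot g$. Therefore
$$
|p_e-e\cdot g|\le\sigma,\qquad
\big|\nu-|g|\big|+\Big|\sum_ep_e^+e-g\Big|+\Big|\sum_ep_e\Big|\le C\sigma. \tag{4.3}
$$

For $\gamma\in(1,2]$, define $\phi$ on $[0,\infty)$ by
$$
\phi(0)=\phi'(0)=0,\qquad \phi''(t)=\min\{t^{\gamma-2},t^{-2}\}.
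$$
The derivative $\phi'$ is bounded, which lets us handle exponentially large gradients. At $\nu=0$ we interpret $\phi'(\nu)/\nu$ as $1$. Expressions with a factor $\sigma^2$ are zero when $\sigma=0$.

**Lemma 4.1.** *There are grid functions $B\ge\frac12\phi''(\nu+\sigma)\sigma^2$ and $\Gamma\ge-C$ such that*
$$
\mathcal G\phi(\nu)\ge\frac{\kappa}{2h}B+\Gamma-\frac Ch\sum_er(\cdot+he). \tag{4.4}
$$
*At points where $|a|\le M/2$, we also have*
$$
\Gamma\ge\frac{\phi'(\nu)}{\nu}\Big[\sum_ep_e^+\big(D_e\nabla_h\varphi\cdot g-D_eQ[\varphi]\big)-C\nu\sigma\Big]. \tag{4.5}
$$

*Proof.* The function $\Psi(p)=\phi(|p^+|)$ is convex and $C^1$. Its gradient $\phi'(\nu)p^+/\nu$ is bounded and has nonnegative components. Let $B(x)$ be the sum, over the $2d$ vectors $p'=p(x+he')$, of the remainders
$$
\Psi(p')-\Psi(p)-D\Psi(p)\cdot(p'-p).
$$
Each remainder equals
$$
\big[\phi(|p'^+|)-\phi(|p^+|)-D\Psi(p)\cdot(p'^+-p^+)\big]+D\Psi(p)\cdot p'^- .
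$$
Because $\phi''$ decreases, the Hessian of $\phi(|\cdot|)$ is at least $\phi''(|\cdot|)I$. This gives the lower bound for $B$. The decomposition also gives
$$
\sum_{e,e'}\partial_e\Psi(p)\,|p_e(x+he')-p_e(x)|\le C\phi'(\nu)\sigma+B. \tag{4.6}
$$
Since $D\Psi(p)\cdot p\ge\Psi(p)$, the discrete chain rule yields
$$
\mathcal G\Psi(p)\ge D\Psi(p)\cdot\mathcal Gp+\frac\kappa hB. \tag{4.7}
$$

Next, $h\mathcal Gp_e(x)=\mathcal G^{a(x)}u(x+he)-\mathcal G^{a(x)}u(x)$. Apply (4.2), with $\psi=\varphi$, at both points. The choice $b=a(x)$ at $x+he$ gives
$$
\mathcal Gp_e(x)\ge-C-r(x+he)/h.
$$
This proves (4.4) with $\Gamma=-C$.

If $|a(x)|\le M/2$, we may instead choose $b=a(x)-hD_e\nabla_h\varphi(x)\in A$. The squares in (4.2) then cancel, and
$$
\mathcal Gp_e(x)\ge D_e\nabla_h\varphi(x)\cdot g(x+he)-D_eQ[\varphi](x)-r(x+he)/h.
$$
Here $g(x+he)=g(x)+h\nabla_hp_e(x)$. By (4.6), the error from replacing $g(x+he)$ by $g(x)$ in (4.7) is at most $C\phi'(\nu)\sigma+CB$. For small $h$, the term $CB$ is at most $\kappa B/(2h)$. Take $\Gamma$ to be the larger of the two bounds obtained. ∎

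### 4.2. A maximum principle

Let $\psi$ satisfy $|\lambda\psi|+|Q[\psi]|\le C$. We measure progress by
$$
\ell_n=\lambda\min_G(V_n-\psi),\qquad \delta_n=\ell_n-\ell_{n+1}\ge0 .
$$
Let $\xi$ be a grid function that is nonnegative at some minimum point $x_n$ of $V-\psi$. For $\varepsilon\in(0,1]$ and $\Lambda\ge\Lambda_0/h$, let $\bar x$ maximize
$$
F=\psi-V+\varepsilon\phi(\nu)+C_1r+\xi-\Lambda w, \tag{4.8}
$$
and put $X=\mathcal G\xi+\Lambda r/4$. The constants in the next lemma do not depend on $\varepsilon$, $\xi$ or $\Lambda$.

**Lemma 4.2.** *For suitable constants $C_1$ and $\Lambda_0$, the following hold at $\bar x$.*

*(i) We have*
$$
\tfrac12|a+\nabla_h\psi|^2+Q[\psi]+\frac rh+\varepsilon\Big(\frac{\kappa B}{2h}+\Gamma\Big)+X\le\ell_n+\Lambda\delta_n. \tag{4.9}
$$

*(ii) Suppose that $X\ge-1$, that $\Lambda\delta_n\le1$, and that $h$ is small in terms of $\varepsilon$. Then*
$$
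\nu+\sigma\le C,\qquad c\sigma^2\le\sigma^2(\nu+\sigma)^{\gamma-2}\le CB\le Ch/\varepsilon. \tag{4.10}
$$

*(iii) Suppose in addition that $\psi$ is constant and $\varphi=q$ within distance $3h$ of $\bar x$. With $\rho=\ell_n+\lambda\psi(\bar x)$,*
$$
\tfrac12|a|^2+|q-\rho|+\varepsilon\Big(\frac{c\sigma^2}h+\Gamma\Big)+X\le\Lambda\delta_n+\frac{Ch}\varepsilon. \tag{4.11}
$$
*If moreover $|a|\le M/2$, then*
$$
\Gamma\ge\frac{\phi'(\nu)}\nu\Big[\tfrac14|Dq|^2-C|a|^2-C(\sigma+h)\Big]. \tag{4.12}
$$

*Proof.* (i) Since $r\ge0$,
$$
h\mathcal Gr\ge\kappa\sum_er(\cdot+he)-(2dN+1)r.
$$
Choose $C_1$ so that $C_1\mathcal Gr$ absorbs the last term of (4.4), and then choose $\Lambda_0$ large. By (4.2) and $\mathcal Gw=-r$, the left side of (4.9) is at most $\mathcal GF(\bar x)$. On the other hand, $\lambda w(x_n)\le\delta_n$, so
$$
\mathcal GF(\bar x)\le-\lambda F(\bar x)\le-\lambda F(x_n)\le\ell_n+\Lambda\delta_n. \tag{4.13}
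$$

(ii) By (4.9), $r\le Ch$ and $B\le Ch/\varepsilon$. By (4.1) and (4.3),
$$
\lambda V-q+H(\nabla_hV)\le r+C(\sigma+h). \tag{4.14}
$$
Coercivity of $H$ gives $\nu\le C(1+\sigma)$. If $\sigma\ge1$, then $B\ge\frac12\sigma^2/(\nu+\sigma)^2\ge c$, which is false for small $h$. Thus $\sigma<1$, and (4.10) follows.

(iii) Here $Q[\psi]-\ell_n=q-\rho$ and $\lambda V(\bar x)\ge\rho$. By (4.14),
$$
q-\rho\ge|q-\rho|-2r-C(\sigma+h).
$$
Insert this in (4.9), and absorb $C\sigma$ using (4.10) and Young's inequality. This proves (4.11).

If $|a|\le M/2$, then $a=-\nabla_hV$ and $g=-a-Dq+O(h)$. By (4.3), the bracket in (4.5) equals
$$
(a+Dq)\cdot\big(D^2q\,a+(1-\lambda)Dq\big)+O(\sigma+h).
$$
Since $\lambda\le1/2$, this gives (4.12). ∎

### 4.3. Reference functions at a local minimum

Let $z$ be a local minimum point of $q$, and write $y=x-z$.

**Lemma 4.3.** *Let $m\ge2$ be an integer. There are small balls $\Omega'\Subset\Omega$ centered at $z$, independent of $h$ and $\lambda$, a number $\rho_z$, and functions $\varphi,\psi$ with the following properties. The functions $\varphi$ and $\psi-\rho_z/\lambda$ are uniformly bounded in $C^4$, and $|\rho_z-q(z)|\le C_0h$. Moreover:*

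*(i) We have $\varphi(z)=0$ and $|D\varphi(z)|\le Ch$. On a fixed neighborhood of $\overline{\Omega'}$,*
$$
c_0I\le D^2\varphi\le C_0I,\qquad |D\varphi|\le M/4,\qquad \psi=\rho_z/\lambda+\varphi-|y|^{2m}.
$$

*(ii) On $\Omega'$,*
$$
|Q[\varphi]-\rho_z|\le C(|y|^{2m+1}+h^m),\qquad |D_eQ[\varphi]|\le C(|y|^{2m}+h^m).
$$

*(iii) On $\Omega$, we have $Q[\psi]\ge c|y|^{2m}-Ch^m$.*

*(iv) Outside a fixed compact subset of $\Omega$, the function $\psi$ is constant and $\varphi=q$.*

*Proof.* Let $S$ be the positive definite solution of $S^2+\lambda S=D^2q(z)$. Its eigenvalues are bounded above and below uniformly in $\lambda$. Give $y$ weight one and $h$ weight two, and start from
$$
\varphi_z=\tfrac12y\cdot Sy,\qquad \rho_z=q(z)+Nh\operatorname{tr}S.
$$
The Taylor series of $Q[\varphi_z]-\rho_z$ then has no terms of weight at most two.

Adding to $\varphi_z$ a polynomial $f$ of weight $j\ge3$ changes $Q[\varphi_z]$ by
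$$
-(\lambda f+Sy\cdot Df-Nh\Delta f)
$$
plus terms of higher weight. On homogeneous polynomials in $y$ of a given positive degree, $\lambda+Sy\cdot D$ has a uniformly bounded inverse. Proceeding in increasing powers of $h$, we can therefore cancel every term of weight $j$ that involves $y$, with $f|_{y=0}=0$. A remaining pure power of $h$ is added to $\rho_z$. Doing this for $j\le2m$ gives (ii) for $\varphi_z$.

Put $\psi_z=\varphi_z-|y|^{2m}$. Since $\nabla_h\varphi_z=Sy+O(|y|^2+h)$, on a sufficiently small ball $\Omega$ we have
$$
Q[\psi_z]-\rho_z\ge 2c|y|^{2m}-Ch(|y|+h)^{2m-2}-Ch^m\ge c|y|^{2m}-Ch^m .
$$
Choose $t_0>0$ with $\psi_z\ge3t_0$ near $\partial\Omega$. Let $\Theta$ be smooth, with $0\le\Theta'\le1$, equal to the identity below $t_0$ and constant above $2t_0$. Set $\psi=\rho_z/\lambda+\Theta(\psi_z)$ in $\Omega$, and extend it by a constant.

Where $\psi_z\le t_0/2$, property (iii) has just been proved. Elsewhere in $\Omega$ we have $|y|\ge c$ and $Q[\psi]\ge Q[\psi_z]-\rho_z-Ch$, so (iii) holds there too. Finally, join $\varphi_z$ to $q$ with a fixed cutoff supported in $\Omega$, and take $\Omega'$ small. ∎

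Define the *core* of $z$ by
$$
\mathcal C=\{x\in G:|x-z|\le R\sqrt h\}.
$$
Here $R\ge1$ is a large constant depending only on $d,M,N,q$. The conditions on it appear in Section 5.4.

**Lemma 4.4.** *There is an integer $\beta\ge1$, independent of $m$, with the following property. For every $z'\in\mathcal C$, there is $\chi:G\to[0,Ch^{-\beta}]$ such that*
$$
\mathcal A^{-\nabla_h\varphi}\chi\ge\chi\ge1\qquad\text{on }(G\cap\Omega')\setminus\{z'\}.
$$

*Proof.* Let $\varrho=\operatorname{dist}(x,z')$. By Lemma 4.3(i),
$$
\nabla_h\varphi(x)\cdot(x-z')\ge c_0\varrho^2-C_0R\sqrt h\,\varrho\quad\text{on }\Omega'.
$$
For $\varrho\ge2h$, Taylor expansion gives
$$
\mathcal A^{-\nabla_h\varphi}\varrho^{-\beta}\ge\beta\varrho^{-\beta}
\Big[c_0-\frac{C_0R\sqrt h}\varrho+\frac{N(\beta+2-d)h}{\varrho^2}-\frac{C_\beta h^2}{\varrho^3}\Big].
$$
Choose $\beta$ large and then $J\ge2$ large. The right side is then at least $\varrho^{-\beta}$ for $\varrho\ge Jh$. Set $\chi=\varrho^{-\beta}$ there, and set
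$$
\chi=h^{-\beta}\Big(\frac{2dN+1}\kappa\Big)^{J^2-\varrho^2/h^2}\qquad\text{for }\varrho<Jh.
$$
This only raises the values at neighbors of points with $\varrho\ge Jh$, so the inequality persists at those points. Every point with $0<\varrho<Jh$ has a neighbor at which the integer $\varrho^2/h^2$ is smaller. At such a point, $h\mathcal A^b\chi\ge\chi$ for all $b\in A$. ∎

## 5. Convergence results

### 5.1. Descent away from local minima

Let $\rho_n=\lambda\min V_n$, and let $d_n$ be the distance from $\rho_n$ to the set of critical values of $q$.

**Proposition 5.1.** *We have $\rho_n-\rho_{n+1}\ge chd_n-Ch^2$. If a critical value nearest to $\rho_n$ is not the value of a local minimum, then*
$$
\rho_n-\rho_{n+1}\ge ch(d_n+h).
$$

*Proof.* Use Lemma 4.2 with $\psi=0$, $\varphi=q$ and $\gamma=2$, so that $\ell_n=\rho_n$. In both applications below, $\Lambda$ is a constant multiple of $1/h$. We may assume $\Lambda\delta_n\le1$, since otherwise both claims are immediate.

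By (4.10), $c\le\phi'(\nu)/\nu\le1$. Hence
$$
\Gamma\ge c|Dq|^2-C|a|^2-C(\sigma+h).
$$
This follows from (4.12) if $|a|\le M/2$, and from $\Gamma\ge-C$ otherwise. Fix $\varepsilon$ small. Then (4.11) gives
$$
c\big(|Dq|^2+|q-\rho_n|\big)+X\le\Lambda\delta_n+Ch\quad\text{at }\bar x. \tag{5.1}
$$
For a Morse function, $q(x)$ lies within $C|Dq(x)|^2$ of a critical value. Taking $\xi=0$ proves the first claim.

Now let $q(z)$ be a nearest critical value, where $z$ is not a local minimum. Choose $v\in\mathbb Z^d$ with $v\cdot D^2q(z)v<0$, and put
$$
s=\frac{V(\cdot+hv)+V(\cdot-hv)-2V}h.
$$
This function is nonnegative at a minimum point of $V$. Using the control $a(x)$ in (4.1) at $x\pm hv$ gives
$$
\mathcal Gs\ge-h\,v\cdot D^2q\,v-Ch^2-\frac{r(\cdot+hv)+r(\cdot-hv)}h .
$$
To absorb the last term, define $\mu_{|v|_1}=0$ and $\kappa\mu_{i-1}=1+(2dN+1)\mu_i$, and set
$$
r^\sharp=\sum_{j\in\mathbb Z^d,\ |j|_1<|v|_1}\mu_{|j|_1}\,r(\cdot+hj).
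$$
Then $h\mathcal Gr^\sharp\ge r(\cdot+hv)+r(\cdot-hv)-Cr$. Take $\xi=J(s+r^\sharp)$ and $\Lambda=C_J/h$, with $C_J$ large in terms of $J$. We obtain
$$
X\ge-Jh\,(v\cdot D^2q\,v+Ch).
$$

Suppose that $\Lambda\delta_n\le h$. By (5.1), $|Dq|^2+|q-\rho_n|=O_J(h)$ at $\bar x$. The critical values are distinct, so $|\bar x-z|=O_J(\sqrt h)$. Thus $X(\bar x)\ge cJh$ for small $h$. The constant $C$ in (5.1) does not depend on $J$, so this is impossible for a large fixed $J$.

Hence $\delta_n\ge ch^2$. Together with the first claim, this proves the second. ∎

### 5.2. Descent near the level of a local minimum

Fix an integer $K\ge3$. Choose $\beta$ so that Lemma 4.4 holds at every local minimum, and set
$$
m=3\beta+3K+5,\qquad \frac1\gamma=1-\frac1{4m}.
$$
Fix a local minimum $z$. From now on, $\varphi$ and $\psi$ are those of Lemma 4.3, and $\ell_n,\delta_n$ refer to this $\psi$. In particular,
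$$
|\ell_n-(\rho_n-q(z))|\le C(\lambda+h). \tag{5.2}
$$

**Lemma 5.2.** *There are constants $\varepsilon,\eta>0$ with the following property. Suppose that $\xi\ge0$ and*
$$
|\ell_n|+\Lambda\delta_n+\|\mathcal G\xi\|_\infty\le2\eta .
$$
*Then $\bar x\in\Omega'$. At $\bar x$ we have $a=-\nabla_hV$ and*
$$
c\Big(|y|^{2m}+(\nu+\sigma)^\gamma+\frac{\sigma^2(\nu+\sigma)^{\gamma-2}}h+\frac rh\Big)+\mathcal G\xi
\le\ell_n+\Lambda\delta_n+Ch^m. \tag{5.3}
$$

*Proof.* We choose $\varepsilon$ small, then $\eta$ small in terms of $\varepsilon$, and finally $\lambda$ and $h$ small.

Suppose that $\bar x\notin\Omega$. By (4.11) and $\Gamma\ge-C$,
$$
|a|^2+|q-q(z)|\le C\varepsilon\quad\text{at }\bar x.
$$
No critical point outside $\Omega$ has the value $q(z)$. Hence $|Dq(\bar x)|\ge c$, with $c$ independent of $\varepsilon$. By (4.10) and (4.12), $\Gamma\ge c$. Now (4.11) gives $c\varepsilon\le2\eta+Ch/\varepsilon$, a contradiction.

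Thus $\bar x\in\Omega$. By (4.9) and Lemma 4.3(iii),
$$
|a+\nabla_h\psi|^2+|y|^{2m}\le C\varepsilon .
$$
It follows that $\bar x\in\Omega'$ and $|a|\le M/2$, so $a=-\nabla_hV$.

Apply (4.5), using $D^2\varphi\ge c_0I$, (4.3) and Lemma 4.3(ii). Since $\nu\le C$, the quantity $\phi'(\nu)$ is comparable to $\nu^{\gamma-1}$, and we find
$$
\Gamma\ge c\nu^\gamma-C\nu^{\gamma-1}\sigma-C(|y|^{2m}+h^m).
$$
If $\sigma$ is at most a small multiple of $\nu$, the first term absorbs the second. Otherwise (4.10) gives $(\nu+\sigma)^\gamma\le CB$. In either case,
$$
\frac{\kappa B}{2h}+\Gamma\ge\frac{\kappa B}{4h}+c(\nu+\sigma)^\gamma-C(|y|^{2m}+h^m).
$$
Insert this in (4.9). For small $\varepsilon$, the term $C\varepsilon|y|^{2m}$ is absorbed by Lemma 4.3(iii). This proves (5.3). ∎

**Proposition 5.3.** *After decreasing $\eta$ if necessary,*
$$
\ell_n-\ell_{n+1}\ge ch|\ell_n|\qquad\text{whenever }h^{m-1}\le|\ell_n|\le\eta .
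$$

*Proof.* Take $\xi=0$ and $\Lambda=\Lambda_0/h$. Suppose that $\Lambda\delta_n\le|\ell_n|/2$. If $\ell_n<0$, the right side of (5.3) is negative, which is impossible.

Let $\ell=\ell_n>0$. By (5.3), at $\bar x$ we have
$$
|y|\le C\ell^{1/(2m)},\qquad \nu+\sigma\le C\ell^{1/\gamma},\qquad r\le Ch\ell,
$$
and
$$
\sigma\le C\sqrt h\,\ell^{1/\gamma}\le Ch^{1/4}\ell .
$$
Since $a=-\nabla_hV$ there, (4.1) reads
$$
r=\lambda u-Q[\varphi]+\nabla_h\varphi\cdot g+\tfrac12|g|^2-N\sum_ep_e.
$$
The definition of $\ell_n$ gives $\lambda u-\rho_z\ge\ell-\lambda|y|^{2m}$. Also $h\le\ell^{1/(2m)}$. Hence
$$
\begin{aligned}
\ell&\le r+\lambda|y|^{2m}+C\big(|y|^{2m+1}+h^m+(|y|+h)(\nu+\sigma)+\sigma\big)\\
&\le C\big(\lambda+h^{1/4}+\eta^{1/(4m)}\big)\ell .
\end{aligned}
$$
This is false for small $\eta$, $\lambda$ and $h$. ∎

### 5.3. Resting phases

Call an index $n$ *resting at $z$* if both $|\ell_n|$ and $|\ell_{n+1}|$ are at most $h^{m-1}$. Since $\ell_n$ is nonincreasing, these indices form an interval.

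Let $z_h$ be a grid point nearest to $z$, and set
$$
U_n=V_n-V_n(z_h),\qquad \bar\rho_n=\lambda V_n(z_h).
$$
During a resting phase, the relative values $U_n$ are almost monotone.

**Proposition 5.4.** *If $n$ is resting at $z$, then*
$$
\operatorname{osc}_{\mathcal C}(V_n-\varphi)\le h^K,\qquad |\bar\rho_n-\lambda\psi(z_h)|\le h^K, \tag{5.4}
$$
*and*
$$
U_{n+1}\le U_n+h^K(C+U_n)\quad\text{on }G. \tag{5.5}
$$
*Moreover, for every policy $b$,*
$$
U_{n+1}\le(I+\theta\mathcal G^b)U_n+\theta\big(L(\cdot,b)-\bar\rho_{n+1}\big)
+h^K\Big(C+\max_eU_n^+(\cdot+he)\Big). \tag{5.6}
$$

*Proof.* Fix $z'\in\mathcal C$ and let $\chi$ be given by Lemma 4.4. Apply Lemma 5.2 with
$$
\Lambda=h^{-K},\qquad \xi=\tau\chi,\qquad \tau=h^{3\beta+2K+3}.
$$
The right side of (5.3) is at most $Ch^{m-1-K}=Ch\tau$, and $|\mathcal G\xi|\le C\tau h^{-\beta-1}$. Since $\gamma\le2$, it follows that
$$
\nu+\sigma+r\le Ch^{\beta+K+1}\quad\text{at }\bar x. \tag{5.7}
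$$
At $\bar x$ we have $a=-\nabla_h\varphi-g$. If $\bar x\ne z'$, then
$$
\mathcal G\chi\ge(1-\lambda)\chi-|g||\nabla_h\chi|\ge\tfrac14 .
$$
Then (5.3) gives $\tau/4\le Ch\tau$, which is false. Thus $F$ attains its maximum at $z'$.

By (5.7) and (4.3), $|D_e(V_n-\varphi)(z')|\le Ch^{K+1}$. Since $z'\in\mathcal C$ was arbitrary, summing along grid paths in $\mathcal C$ proves the first part of (5.4).

Now take $z'=z_h$. The term $\varepsilon\phi(\nu)+C_1r+\xi$ in (4.8) is nonnegative everywhere and at most $Ch^{K+1}$ at $z_h$. By (4.13) and $w\ge0$,
$$
\ell_n\le\lambda(V_n-\psi)(z_h)\le\ell_n+\Lambda\delta_n+Ch^{K+1}.
$$
This proves the second part of (5.4). The inequality $F(x)\le F(z_h)$ gives
$$
\Lambda\big(w(z_h)-w(x)\big)\le U_n(x)+C,
$$
which is (5.5).

Finally, policy evaluation can be written as
$$
U_{n+1}=(I+\theta\mathcal G^a)U_{n+1}+\theta\big(L(\cdot,a)-\bar\rho_{n+1}\big).
$$
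Insert (5.5) on the right and use that $a$ is greedy for $U_n$. This gives (5.6). ∎

**Proposition 5.5.** *Let $n_0$ be the first index resting at $z$. Then $U_n\le C$ for every resting index $n\ge n_0+C/h$. If $z\ne z_*$, at most $C/h$ indices are resting at $z$.*

*Proof.* Let $\mathsf d=\operatorname{dist}(\cdot,z)$. At $x\notin\mathcal C$, choose a representative $y$ of $x-z$ with $|y|=\mathsf d(x)\ge\sqrt h$, and take $b=-My/|y|$. Since $\mathsf d(x+he)\le|y+he|$, Taylor expansion gives
$$
\mathcal A^b\mathsf d\le-\frac M2,\qquad
h\mathcal A^be^{\mu\mathsf d/h}\le\big(-\mu M+C\mu^2+C\sqrt h\big)e^{\mu\mathsf d/h}
$$
for $0<\mu\le1$. Fix $\mu$ small and $J$ large. We claim that, as long as $n_0+j$ is resting,
$$
U_{n_0+j}\le W_j:=J(1+\mathsf d)+e^{C/h}(1-c)^je^{\mu\mathsf d/h}.
$$
For $j=0$ this is (3.5). On $\mathcal C$ it follows from (5.4). Off $\mathcal C$, the induction step follows from (5.6), whose right side is at most
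$$
W_j+\theta(\mathcal A^bW_j+C)+Ch^KW_j\le W_{j+1}.
$$
For $j\ge C/h$ the exponential term is at most one. This proves the first assertion. From then on, the last term of (5.6) is at most $Ch^K$.

Let $z\ne z_*$, and put
$$
4\eta_1=q(z)-q(z_*)>0,\qquad \mathsf d_*=\big(\operatorname{dist}(\cdot,z_*)^2+h\big)^{1/2}.
$$
Take $b=0$ on a fixed ball around $z_*$ in which $q\le q(z)-3\eta_1$. Elsewhere let $b$ point toward $z_*$ with speed $M$. Then $\mathcal A^b\mathsf d_*\le C\sqrt h$ in the ball and $\mathcal A^b\mathsf d_*\le-M/2$ outside it.

For resting $n$ we have $\bar\rho_{n+1}\ge\ell_{n+1}+\lambda\psi(z_h)\ge q(z)-Ch$. So, for a large constant $J'$,
$$
J'\mathcal A^b\mathsf d_*+L(\cdot,b)-\bar\rho_{n+1}\le-2\eta_1\quad\text{on }G.
$$
Start at $n_1=n_0+\lceil C/h\rceil$. By (5.6) and induction,
$$
U_{n_1+j}\le J'(1+\mathsf d_*)-j\theta\eta_1,
$$
as long as the indices are resting and $j\theta\eta_1\le J'(3+\sqrt d)$. In this range the discount term contributes at most $C\lambda\theta$ per step, which is absorbed because $\lambda$ is small.

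But $U_n(z_h)=0$, and the right side is negative at $z_h$ after $C/h$ steps. The resting phase must end before then. ∎

### 5.4. Proof of Theorem 3.1

Take $K=k+3$.

**Step 1: reaching the global minimum.** Consider first the indices for which $\rho_n$ is at distance at least $\eta/2$ from the value of every local minimum. By Proposition 5.1, they satisfy $\rho_n-\rho_{n+1}\ge ch(d_n+h)$.

Divide the bounded range of $\rho_n$ into $O(\log(1/h))$ intervals according to the dyadic size of $d_n+h$. Since $\rho_n$ is nonincreasing, each interval accounts for at most $C/h$ of these indices.

For every other index, (5.2) gives $|\ell_n|\le\eta$ at some local minimum $z$. By Proposition 5.3 and the same dyadic count, at most $Ch^{-1}\log(1/h)$ of these indices fail to be resting at $z$. By Proposition 5.5, at most $C/h$ indices are resting at each $z\ne z_*$.

The indices resting at $z_*$ form an interval. We conclude that every $n\ge Ch^{-1}\log(1/h)$ is resting at $z_*$. After increasing $C$, Proposition 5.5 also gives $U_n\le C$ for these $n$. Denote the first such index by $n_1$.

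**Step 2: bounds around the global minimum.** Now let $z=z_*$ and $\mathsf d=\operatorname{dist}(\cdot,z_*)$, so that
$$
c_0\mathsf d^2\le q-q(z_*)\le C_0\mathsf d^2 .
$$
For a resting index, (5.4) and Lemma 4.3(i) give
$$
|\bar\rho_n-q(z_*)|\le C_0h,\qquad -h\le U_n\le C_0\mathsf d^2+h\quad\text{on }\mathcal C.
$$
These constants do not depend on $R$ or $m$, once $h$ is small. Thus, for $R$ large,
$$
\mathcal G^{\alpha_n}U_n=\bar\rho_n-L(\cdot,\alpha_n)\le-\tfrac12c_0\mathsf d^2\le-h\quad\text{off }\mathcal C. \tag{5.8}
$$
The minimum principle gives $U_n\ge-h$ on $G$.

By Step 1, the constant sequence $V^h$ is resting at $z_*$. Denote its quantities by $U^*$, $\bar\rho^*$ and $a^*$. We claim that $U^*\le J\mathsf d^2+h$ for a large constant $J$.

A positive maximum of $U^*-J\mathsf d^2-h$ would lie off $\mathcal C$. At that point, the control $b=-My\in A$ would give
$$
0\le\mathcal G^bU^*+L(\cdot,b)-\bar\rho^*\le J(-2M\mathsf d^2+2dNh)+C_0\mathsf d^2<0,
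$$
provided $R^2\ge2dN/M$ and $J$ is large. This proves the claim. By (5.8), the function $W=U^*+2h$ therefore satisfies
$$
h\le W\le C\quad\text{on }G,\qquad \mathcal G^{a^*}W\le-cW\quad\text{off }\mathcal C. \tag{5.9}
$$

**Step 3: convergence of the relative values.** Put $E_n=U_n-U^*$ for $n\ge n_1$. By (5.4) and $V_n\ge V^h$,
$$
|E_n|\le2h^K\quad\text{on }\mathcal C,\qquad 0\le\bar\rho_n-\bar\rho^*\le2h^K. \tag{5.10}
$$
Taking $b=a^*$ in (5.6) gives $E_{n+1}\le(I+\theta\mathcal G^{a^*})E_n+Ch^K$. By (5.9), (5.10) and induction,
$$
E_{n_1+j}\le C\big(h^{-1}(1-c\theta)^j+h^{K-2}\big)W .
$$
Hence $E_n\le Ch^{K-2}$ after a further $Ch^{-1}\log(1/h)$ steps.

For the lower bound, $\mathcal G^{\alpha_n}(V_n-V^h)\le0$ gives $\mathcal G^{\alpha_n}E_n\le2h^K$. By (5.8),
$$
\mathcal G^{\alpha_n}(E_n+3h^{K-1}U_n)<0\quad\text{off }\mathcal C.
$$
The minimum principle and $U_n\le C$ yield $E_n\ge-Ch^{K-1}$.

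Finally, $\operatorname{osc}(V_n-V^h)=\operatorname{osc}E_n$ and $\lambda(V_n-V^h)=\lambda E_n+\bar\rho_n-\bar\rho^*$. Both are $O(h^{K-2})=O(h^{k+1})$. This proves the theorem. ∎

### 5.5. Sharpness of the power of $h$

**Proposition 5.6.** *Let $d=1$ and $q(x)=1-\cos2\pi x$, and assume (A2). For all sufficiently small $h>0$ and $\lambda>0$, there is an initial policy such that*
$$
\operatorname{osc}(V_n-V^h)\ge c\qquad\text{for all }n\le\frac c{h\log(1/h)}.
$$
*The same holds for $u_n-u^h$ when $\lambda=0$.*

*Proof.* Use the constructions above with $z=0$ and $K=3$. On $[0,1]$, put
$$
\bar\psi=\varphi+J\min\{x,3(1-x)\}^{2m},
$$
and let $\alpha_0$ be greedy for $\bar\psi$. For a large constant $J$, we have $\alpha_0=-M$ on $[1/4,2/3]$ and
$$
\mathcal G^{\alpha_0}\bar\psi+L(\cdot,\alpha_0)\le\rho_z+Ch^m. \tag{5.11}
$$
To check (5.11) in $\Omega'$, test the control $-\nabla_h\varphi$ and use Lemma 4.3(i) and (ii). Outside $\Omega'$, test $-M$ for $x\le3/4$ and $M$ for $x>3/4$.

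By comparison, $V_0\le\bar\psi+(\rho_z+Ch^m)/\lambda$. Hence $\lambda V_n\le1/2$ and $\ell_0\le Ch^m$. Since $V_n\ge V^h$ and $V^h$ is resting, every index is resting. In particular $U_n\ge-h$.

Off $\mathcal C$ we have $\mathcal G^{\alpha_0}\bar\psi\le-h$ and $\mathcal G^{\alpha_0}U_0\ge-C$. The maximum principle gives $U_0\le C/h$, and (5.5) gives $U_n\le C/h$ for $n\le1/h$. For these $n$, the forward difference $P=D_{e_1}V_n$ satisfies $|P|\le Ch^{-2}$.

On $[1/4,3/4]$ we have $q-\lambda V_n\ge1/2$. Since $\alpha_n+\alpha_n^2/2\ge-1/2$, policy evaluation implies there that
$$
\big(N-\tfrac12\alpha_n(x)\big)\big(P(x-h)-1\big)\ge\big(N+\tfrac12\alpha_n(x)\big)\big(P(x)-1\big).
$$
Let $t=\min\{M,1/2\}$, and suppose that $\alpha_n\le-t$ on $[1/4,s]$ with $s\le2/3$. Then $(P-1)^-$ shrinks by a fixed factor at each step to the left. Therefore $P\ge1/2$ on $[1/4-h,\,s-Ch\log(1/h)]$, and $\alpha_{n+1}\le-t$ on $[1/4,\,s-Ch\log(1/h)]$.

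Starting from $s=2/3$, we get $P\ge1/2$ on $[1/4,3/5]$ for $n\le c/(h\log(1/h))$. But $V^h$ is symmetric about $1/2$, so $\operatorname{osc}(V_n-V^h)\ge c$.

For $\lambda=0$, let $\lambda\downarrow0$ along a subsequence on which the initial policies converge, as in Corollary 3.2. ∎

## 6. Conclusion

For the dynamics $\dot x=a$ with quadratic control cost, a generic smooth periodic potential and a strictly monotone stencil, Howard's algorithm needs $O(h^{-1}\log(1/h))$ steps however small the discount is. The example of Section 5.5 shows that this count is optimal up to a factor $\log^2(1/h)$.

The constants depend on the dimension and on the potential, including the gaps between its critical values. Our argument does not cover two local minima at the same level, because the maximum point in Proposition 5.4 could then alternate between them. It also does not cover a general uncontrolled drift, for which slow phases need not be tied to critical points. Whether a polynomial bound uniform in the discount holds in these cases remains open.
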